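\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{exa}[thm]{Example}
\newenvironment{theorem}{\begin{thm}\em}{\end{thm}}
\newenvironment{definition}{\begin{defn}\em}{\end{defn}}
\newenvironment{corollary}{\begin{cor}\em}{\end{cor}}
\newenvironment{lemma}{\begin{lem}\em}{\end{lem}}
\newenvironment{observation}{\begin{obs}\em}{\end{obs}}
\newenvironment{example}{\begin{exa}\em}{\end{exa}}
\newcommand{\post}[2]{\par\smallskip\noindent{\bf (#1)}\hspace{2mm}#2\par\smallskip}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par}
\newcommand{\Crit}{\mathrm{Crit}}

\begin{document}

\title{Brutal Contraction and Severe Withdrawal without Boundedness}
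\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garapa, Ferm\'e and Reis characterized the severe withdrawals that Williams' construction yields from a bounded ensconcement, that is, from one with finitely many ranks. We remove this restriction. Under the usual assumptions on the logic, and with the convention that tautologies are always retained, five independent postulates characterize the withdrawals obtained from arbitrary ensconcements. We also classify all operators that satisfy the earlier postulates other than the two bound postulates. They correspond one-to-one to pairs formed by an ensconcement and a set of its \emph{critical ranks}. The empty set gives the closure of brutal contraction, and the full set gives Williams' construction. This determines exactly when the two agree. Both representation theorems extend to every Tarskian consequence operator if linearity is added to the postulates and the ensconcement satisfies a smoothness condition, which is automatic in compact logics.
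\end{abstract}

\section{Introduction}

A theory of belief contraction must say what else an agent gives up when she gives up a belief. In the AGM model \citep{AGM85} her beliefs form a logically closed set, and the choice can be guided by an ordering of {\em epistemic entrenchment} \citep{GM88}. The most direct use of such an ordering keeps just the beliefs that are more entrenched than the one being removed. This operation, {\em severe withdrawal}, is due to \citet{Rot91} and was axiomatized by \citet{FR98} and by \citet{RP99}.

It is often more natural to order only a {\em belief base}, which need not be closed, and to derive the entrenchment of other sentences from that ordering \citep{Rot91b,Neb94}. \citet{Wil94} developed this idea with her {\em ensconcements}. An ensconcement gives two ways of removing a belief severely. One can apply {\em brutal contraction} to the base. Alternatively, one can extend the ordering to all sentences by Williams' method and apply severe withdrawal to the closure of the base.

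\citet{GFR16,GFR17} proved that the two ways agree for {\em bounded} ensconcements, and characterized the resulting operators. Boundedness amounts to having finitely many ranks, and it is expressed by two postulates, {\em upper bound} and {\em lower bound}. For operators on bases more is known: brutal contraction has been characterized without boundedness \citep{GFR17}, and Williams' other base contraction is treated in \citep{FKR08,FGR17}. More recently, \citet{MGR23} weakened the notion of ensconcement in order to model shielded contraction. They also reported a flaw in the original theorems linking ensconcement to entrenchment, and offered two repairs. We do not use those theorems, and we claim no priority for the remark that this link needs care. To our knowledge, ensconcement-based severe withdrawals have so far been characterized only in the bounded case.

Here we treat ensconcements of arbitrary order type. Deleting boundedness from the construction and deleting the bound postulates from the axioms turn out to give different classes of operators, and we determine both. Under the usual assumptions on the logic, our results are as follows.
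\begin{itemize}
\item The operators that satisfy the remaining postulates correspond one-to-one to ensconcements in which some {\em critical ranks} have been marked (Theorem \ref{thm:class}).
\item Brutal contraction marks no critical rank. Williams' construction, with tautologies always retained, marks all of them (Theorem \ref{thm:inter}).
\item The withdrawals given by the latter construction are characterized by five postulates, one of which is new (Theorem \ref{thm:main}). This is our main result.
\item We determine the order types, and the bases, for which the two constructions always agree (Theorems \ref{thm:types} and \ref{thm:bases}).
\end{itemize}
The first three results are proved for every Tarskian consequence operator. Without conjunction we need the further postulate of linearity, and without compactness we need the ensconcement to be {\em smooth}.

Section 2 fixes notation and states the earlier results. Section 3 contains the classification, and Section 4 applies it to Williams' construction. Section 5 concludes. All proofs are in the appendix.

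\section{Background}

\subsection{Formal preliminaries}

Let $\mathcal L$ be a set of sentences and $Cn$ a {\em consequence operator} on it: $X\subseteq Cn(X)=Cn(Cn(X))$, and $X\subseteq Y$ implies $Cn(X)\subseteq Cn(Y)$. Nothing more is assumed unless we say so. We write $X\vdash\alpha$ for $\alpha\in Cn(X)$. The members of $T=Cn(\emptyset)$ are the tautologies, and $\vdash\alpha$ means $\alpha\in T$. The logic {\em has conjunction} if for all $\alpha,\beta$ there is $\chi$ with $Cn(\{\chi\})=Cn(\{\alpha,\beta\})$.

By the {\em standard setting} we mean the assumptions of \citet{GFR16}: the language has the truth-functional connectives, and $Cn$ is supraclassical and compact and satisfies deduction.

Throughout, $A\subseteq\mathcal L$ is a belief base and $K=Cn(A)$. A set $B\subseteq A$ is {\em relatively closed} if $Cn(B)\cap A=B$. An operator on $A$, or on $K$, assigns to each sentence $\alpha$ a set of sentences, written $A-\alpha$, or $K\div\alpha$.

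A total preorder is {\em well-ranked} if each non-empty subset has a minimal element, {\em inversely well-ranked} if each has a maximal element, and {\em bounded} if both hold.

\subsection{Severe Withdrawal}

In the standard setting, the severe withdrawals are the operators that satisfy the following postulates \citep{RP99}.

\post{$\div1$}{$K\div\alpha=Cn(K\div\alpha)$.}
\post{$\div2$}{$K\div\alpha\subseteq K$.}
\post{$\div3$}{If $\alpha\notin K$ or $\vdash\alpha$, then $K\subseteq K\div\alpha$.}
\post{$\div4$}{If $\nvdash\alpha$, then $\alpha\notin K\div\alpha$.}
\post{$\div6$}{If $Cn(\{\alpha\})=Cn(\{\beta\})$, then $K\div\alpha=K\div\beta$.}
\post{$\div9$}{If $\alpha\notin K\div\beta$, then $K\div\beta\subseteq K\div\alpha$.}

\noindent They also satisfy:

\post{Linearity}{$K\div\alpha\subseteq K\div\beta$ or $K\div\beta\subseteq K\div\alpha$.}

\subsection{Ensconcement}

For a total preorder $\preceq$ on $A$ and $\gamma\in A$, put
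\[A_{\succeq\gamma}=\{\delta\in A:\gamma\preceq\delta\},\qquad A_{\succ\gamma}=\{\delta\in A:\gamma\prec\delta\}.\]
The {\em rank} of $\gamma$ is $[\gamma]=A_{\succeq\gamma}\setminus A_{\succ\gamma}$. A set $U\subseteq A$ is an {\em upper set} if $A_{\succeq\gamma}\subseteq U$ for all $\gamma\in U$. Any two upper sets are comparable by inclusion. The preorder is an {\em ensconcement} \citep{Wil94} if, for all $\gamma,\delta\in A$:

\post{$\preceq$1}{If $\nvdash\gamma$, then $A_{\succ\gamma}\nvdash\gamma$.}
\post{$\preceq$2}{If $\nvdash\gamma$ and $\vdash\delta$, then $\gamma\prec\delta$.}
\post{$\preceq$3}{If $\vdash\gamma$ and $\vdash\delta$, then $\gamma\preceq\delta$.}

\noindent The {\em cut} and the {\em proper cut} of a sentence $\alpha$ are the upper sets
\[cut_\preceq(\alpha)=\{\gamma\in A:A_{\succ\gamma}\nvdash\alpha\},\qquad cut_\prec(\alpha)=\{\gamma\in A:A_{\succeq\gamma}\nvdash\alpha\}.\]
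Williams extends $\preceq$ to $\mathcal L$ by letting $\alpha\leq_\preceq\beta$ hold if and only if either $\alpha\notin K$, or $\alpha,\beta\in K$ and $cut_\preceq(\beta)\subseteq cut_\preceq(\alpha)$. Applied to this relation, Rott's definition of severe withdrawal gives
\[R_\preceq(\alpha)=\{\beta\in K:\ \vdash\alpha\ \text{ or }\ \alpha<_\preceq\beta\}.\]

\subsection{Brutal Contraction}

The {\em brutal contraction} based on $\preceq$ is defined by $A-\alpha=A$ if $\vdash\alpha$, and $A-\alpha=cut_\prec(\alpha)$ otherwise \citep{Wil94}. We call the following conditions the {\em six base postulates}.

\post{Success}{If $\nvdash\alpha$, then $A-\alpha\nvdash\alpha$.}
\post{Inclusion}{$A-\alpha\subseteq A$.}
\post{Vacuity}{If $A\nvdash\alpha$, then $A\subseteq A-\alpha$.}
\post{Failure}{If $\vdash\alpha$, then $A-\alpha=A$.}
\post{Relative Closure}{$A\cap Cn(A-\alpha)\subseteq A-\alpha$.}
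\post{Strong Inclusion}{If $A-\beta\nvdash\alpha$, then $A-\beta\subseteq A-\alpha$.}

\noindent In the standard setting, brutal contractions are characterized by these six together with the next one \citep[Observation 7]{GFR16}.

\post{Uniform Behaviour}{If $\beta\in A$, $A\vdash\alpha$ and $A-\alpha=A-\beta$, then $(A-\beta)\cup\{\gamma\in A:A-\gamma=A-\beta\}\vdash\alpha$.}

\subsection{The Bounded Case}

Garapa, Ferm\'e and Reis introduced three further postulates.

\post{Base-reduction}{If $K\div\alpha\vdash\beta$, then $(K\div\alpha)\cap A\vdash\beta$.}
\post{Upper Bound}{If $\emptyset\neq X\subseteq A\setminus T$, then $\{K\div\alpha:\alpha\in X\}$ has a greatest member under inclusion.}
\post{Lower Bound}{If $\emptyset\neq X\subseteq A\setminus T$, then $\{K\div\alpha:\alpha\in X\}$ has a least member under inclusion.}

\noindent Linearity and the two bounds apply to operators on $A$ in the same way. The results that we extend are these.

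\begin{theorem}\label{thm:old} \citep[Theorems 12, 18, 15 and 16]{GFR16} In the standard setting:
\begin{description}
\item[(a)] An operator on $A$ is the brutal contraction based on a bounded ensconcement if and only if it satisfies the six base postulates, upper bound and lower bound.
\item[(b)] An operator on $K$ equals $R_\preceq$ for a bounded ensconcement $\preceq$ on $A$ if and only if it satisfies $(\div1)$--$(\div4)$, $(\div6)$, $(\div9)$, base-reduction, upper bound and lower bound.
\item[(c)] The operators $-$ and $\div$ obtained in this way from one bounded ensconcement satisfy
\begin{equation}\label{eq:id}
A-\alpha=(K\div\alpha)\cap A\qquad\text{and}\qquad K\div\alpha=Cn(A-\alpha).
\end{equation}
\end{description}
\end{theorem}

\section{Marked Brutal Base Contraction Functions}

We first ask what the postulates of Theorem \ref{thm:old} describe once the two bounds are deleted.

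\begin{definition}
An operator on $K$ is a {\em base-reducible withdrawal} (with respect to $A$) if it satisfies $(\div1)$, $(\div3)$, $(\div4)$, $(\div9)$, base-reduction and linearity.
\end{definition}

\begin{observation}\label{obs:basic}
Postulates $(\div1)$, $(\div3)$, $(\div4)$, $(\div9)$ and base-reduction imply $(\div2)$ and $(\div6)$. If the logic has conjunction, then they imply linearity, and so do the six base postulates.
\end{observation}

In the standard setting, then, the base-reducible withdrawals are just the severe withdrawals that satisfy base-reduction. To cover non-compact logics as well, we name a property that \citet{FKR08} established in the standard setting.

\begin{definition}
An ensconcement is {\em smooth} if $cut_\prec(\alpha)\nvdash\alpha$ whenever $\nvdash\alpha$.
\end{definition}

\begin{observation}\label{obs:smooth}
If $Cn$ is compact, every ensconcement is smooth. In any logic, every well-ranked ensconcement is smooth.
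\end{observation}

The next notion has no instances in the bounded case.

\begin{definition}
Let $\preceq$ be an ensconcement and $\gamma\in A\setminus T$. The rank $[\gamma]$ is a {\em limit rank} if $\{\delta\in A:\delta\prec\gamma\}$ is non-empty and has no maximal element. A {\em witness} of a limit rank $[\gamma]$ is a sentence $\alpha$ with $cut_\prec(\alpha)=A_{\succeq\gamma}$. A limit rank that has a witness is {\em critical}. The set of critical ranks is denoted by $\Crit(\preceq)$.
\end{definition}

Thus a witness follows from $A_{\succeq\delta}$ for every $\delta\prec\gamma$, but not from $A_{\succeq\gamma}$. Every witness lies in $K\setminus T$, and no sentence is a witness of two ranks. The support for a witness comes arbitrarily close to $[\gamma]$ without reaching it. The agent may therefore regard the witness as less entrenched than $\gamma$, or as equally entrenched. We record the second choice by marking the rank.

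\begin{definition}\label{def:marked}
A {\em marked ensconcement} on $A$ is a pair $(\preceq,M)$, where $\preceq$ is a smooth ensconcement on $A$ and $M\subseteq\Crit(\preceq)$. It defines the operators
\[A-_{\preceq,M}\alpha=\begin{cases}A&\text{if }\vdash\alpha,\\ A_{\succ\gamma}&\text{if $\alpha$ is a witness of some }[\gamma]\in M,\\ cut_\prec(\alpha)&\text{otherwise,}\end{cases}\]
and $K\div_{\preceq,M}\alpha=Cn(A-_{\preceq,M}\alpha)$.
\end{definition}

These choices, one for each critical rank, are all the freedom that the postulates leave.

\begin{theorem}\label{thm:class} (Classification) Let $Cn$ be any consequence operator and $A$ any belief base.
\begin{description}
\item[(a)] An operator on $A$ satisfies the six base postulates and linearity if and only if it equals $-_{\preceq,M}$ for a marked ensconcement $(\preceq,M)$ on $A$.
\item[(b)] An operator on $K$ is a base-reducible withdrawal if and only if it equals $\div_{\preceq,M}$ for a marked ensconcement $(\preceq,M)$ on $A$.
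\end{description}
In both cases the pair $(\preceq,M)$ is unique. Upper bound holds if and only if $\preceq$ is well-ranked, and lower bound holds if and only if $\preceq$ is inversely well-ranked. The two operators defined by one marked ensconcement satisfy \eqref{eq:id}.
\end{theorem}

So exactly $2^{|\Crit(\preceq)|}$ base-reducible withdrawals share a given smooth ensconcement $\preceq$. Brutal contraction is the case $M=\emptyset$. In the standard setting, uniform behaviour therefore says precisely that no rank is marked.

\section{Relation between Brutal Contraction and Severe Withdrawal for Unbounded Ensconcements}

We now turn to Williams' construction. For an unbounded ensconcement $R_\preceq(\alpha)$ can be empty. In classical logic this happens for $\alpha=q$ when the base consists of $q\wedge p_0\prec q\wedge p_1\prec\cdots$. We therefore stipulate that tautologies are retained. Corollary \ref{cor:literal} deals with the construction without this stipulation.

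\begin{definition}\label{def:W}
The {\em ensconcement-based withdrawal} related to an ensconcement $\preceq$ on $A$ is given by $K\div_\preceq\alpha=T\cup R_\preceq(\alpha)$.
\end{definition}

\begin{observation}\label{obs:W} Let $\preceq$ be any ensconcement on $A$.
\begin{description}
\item[(a)] If $\alpha\notin K\setminus T$, then $R_\preceq(\alpha)=K$. If $\alpha\in K\setminus T$, then
\begin{equation}\label{eq:W}
R_\preceq(\alpha)=\bigcup\{Cn(A_{\succ\gamma}):\gamma\in A,\ A_{\succ\gamma}\nvdash\alpha\}.
\end{equation}
\item[(b)] $K\div_\preceq\alpha=R_\preceq(\alpha)$ whenever $R_\preceq(\alpha)\neq\emptyset$. The equality holds for all $\alpha$ if $A$ has a maximal element, and also if $\preceq$ is bounded.
\item[(c)] If $\preceq$ is not smooth, then $\div_\preceq$ violates $(\div1)$.
\end{description}
\end{observation}

By (b), Definition \ref{def:W} extends the definition used in the bounded case. By (c), the restriction to smooth ensconcements excludes no operator whose outcomes are logically closed.

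The next theorem places Williams' construction at the opposite end of the classification from brutal contraction. It is the general form of Theorem \ref{thm:old}(c).

\begin{theorem}\label{thm:inter}
Let $\preceq$ be a smooth ensconcement and $-$ the brutal contraction based on it. Then $\div_\preceq$ equals $\div_{\preceq,\Crit(\preceq)}$. The operators $-$ and $\div_\preceq$ satisfy both identities \eqref{eq:id} at every sentence $\alpha$ that is not a witness. If $\alpha$ is a witness of $[\gamma]$, then both identities fail, and
\[A-\alpha=A_{\succeq\gamma},\qquad K\div_\preceq\alpha=Cn(A_{\succ\gamma}).\]
\end{theorem}

\begin{example}\label{ex}
In classical propositional logic, let $A=\{q\wedge p_n:n\in\mathbb N\}\cup\{r\}$, with
\[q\wedge p_0\prec q\wedge p_1\prec\cdots\prec r.\]
No member of $A$ follows from the others, so this is an ensconcement. It is well-ranked and has a maximal element. Its only limit rank is $[r]$, and $q$ is a witness of it. Brutal contraction by $q$ leaves $\{r\}$. But $cut_\preceq(q)=cut_\preceq(r)=\{r\}$, and $K\div_\preceq q=R_\preceq(q)=T$.
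\end{example}

\subsection{Axiomatic Characterization without Boundedness}

To single out Williams' construction we use one new postulate.

\post{Base-separation}{If $\alpha\in K\setminus T$, $\nvdash\beta$ and $\beta\in K\div\alpha$, then there is $\gamma\in A$ such that $\beta\in K\div\gamma$ and $\alpha\notin K\div\gamma$.}

\noindent In words: if the agent keeps the non-tautology $\beta$ when she withdraws $\alpha$, then she can also lose $\alpha$ and keep $\beta$ by withdrawing an explicit belief. We can now state the main result.

\begin{theorem}\label{thm:main} (Axiomatic characterization of ensconcement-based withdrawals)
Let $Cn$ be any consequence operator, $A$ any belief base and $\div$ an operator on $K$. The following are equivalent:
\begin{description}
\item[(a)] $\div$ satisfies $(\div1)$, $(\div3)$, $(\div9)$, base-reduction, base-separation and linearity.
\item[(b)] $\div$ is the ensconcement-based withdrawal related to a smooth ensconcement on $A$.
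\end{description}
If $Cn$ is compact, ``smooth'' can be omitted. If the logic has conjunction, linearity can be omitted. In particular, both can be omitted in the standard setting.

When (a) and (b) hold, $\div$ also satisfies $(\div2)$, $(\div4)$ and $(\div6)$, and the ensconcement is unique. It is well-ranked if and only if upper bound holds, and inversely well-ranked if and only if lower bound holds.
\end{theorem}

\begin{observation}\label{obs:indep}
In classical propositional logic with infinitely many atoms, none of $(\div1)$, $(\div3)$, $(\div9)$, base-reduction and base-separation follows from the other four.
\end{observation}

One more postulate characterizes the operators $R_\preceq$ whose outcomes are closed.

\post{Cofinality}{If $\alpha\in K\setminus T$, then there is $\gamma\in A$ such that $\vdash\gamma$ or $\alpha\notin K\div\gamma$.}

\begin{corollary}\label{cor:literal}
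In the standard setting, let $\div$ satisfy $(\div1)$. Then $\div$ equals $R_\preceq$ for some ensconcement $\preceq$ on $A$ if and only if it satisfies $(\div3)$, $(\div9)$, base-reduction, base-separation and cofinality.
\end{corollary}

Theorem \ref{thm:old} is a special case of Theorems \ref{thm:class} and \ref{thm:inter}. An inversely well-ranked ensconcement has no limit rank, so lower bound forces $M=\Crit(\preceq)=\emptyset$. Upper bound then only adds well-rankedness. The roles cannot be exchanged: in Example \ref{ex}, the operator $\div_{\preceq,\emptyset}$ satisfies every postulate of Theorem \ref{thm:old}(b) except lower bound, and it is not the withdrawal related to any ensconcement on $A$.

An operator that violates base-separation becomes ensconcement-based if enough implicit beliefs are made explicit. The marking tells us which ones are needed.

\begin{theorem}\label{thm:enlarge}
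Let $(\preceq,M)$ be a marked ensconcement on $A$, and let $A\subseteq B\subseteq K$. Then $\div_{\preceq,M}$ is the withdrawal related to a smooth ensconcement on $B$ if and only if $B$ contains a witness of each rank in $\Crit(\preceq)\setminus M$. Hence the least number of sentences that must be added to $A$ is $|\Crit(\preceq)\setminus M|$.
\end{theorem}

\subsection{When the Two Constructions Agree}

By Theorem \ref{thm:inter}, the identities \eqref{eq:id} hold for a smooth ensconcement exactly when it has no critical rank. We finish by asking when this is guaranteed by the order type alone, or by the base alone. A {\em limit point} of a linear order is an element that is not least and has no immediate predecessor.

\begin{theorem}\label{thm:types}
Let $I$ be a non-empty linear order and $C$ any set of limit points of $I$. There are a logic in the standard setting, countable if $I$ is, and an ensconcement without tautologies whose ranks are ordered as $I$ and whose critical ranks are exactly those corresponding to $C$.

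Consequently, brutal contraction and $\div_\preceq$ satisfy \eqref{eq:id} in all logics of the standard setting, for all ensconcements whose non-tautological ranks are ordered as $I$, if and only if $I$ has no limit point.
\end{theorem}

The identities thus extend to the order types of $\mathbb N$ and $\mathbb Z$. At the other extreme, a single ensconcement of the order type of $\mathbb Q$ can be shared by continuum many base-reducible withdrawals.

A base is {\em irredundant} if none of its members follows from the others. A {\em kernel} of $\alpha$ is an inclusion-minimal subset of $A$ that implies $\alpha$ \citep{Han94}.

\begin{theorem}\label{thm:bases}
Let $Cn$ be compact. The following conditions on $A$ are equivalent:
\begin{description}
\item[(a)] Every base-reducible withdrawal is the withdrawal related to some ensconcement on $A$.
\item[(b)] For every ensconcement $\preceq$ on $A$, brutal contraction and $\div_\preceq$ satisfy \eqref{eq:id}.
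\item[(c)] $Cn(\bigcap\mathcal C)=\bigcap_{B\in\mathcal C}Cn(B)$ for every non-empty chain $\mathcal C$ of relatively closed subsets of $A$ with $\bigcap\mathcal C\not\subseteq T$.
\end{description}
If $A$ is irredundant, they are also equivalent to:
\begin{description}
\item[(d)] Every sentence has only finitely many kernels or follows from each single member of $A$.
\end{description}
\end{theorem}

\section{Conclusions}

In the standard setting, ensconcement-based severe withdrawals can be characterized with no restriction on the ordering, by putting base-separation in place of the two bound postulates. Without base-separation, the postulates of severe withdrawal and base-reduction leave one binary choice at each critical rank. Brutal contraction makes all these choices one way and Williams' construction makes them all the other way. The two agree in the bounded case because there is then no choice to make. The only uses of the logic in the representation theorems are to obtain linearity from conjunction and smoothness from compactness. With these two conditions made explicit, the theorems hold for every consequence operator.

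\section*{Appendix: Proofs}

\subsection*{Previous Lemmas}

We prove all the auxiliary facts, since the published ones assume the standard setting. In that setting, Lemma \ref{lem:cuts}(c) is due to Williams, and the first half of Lemma \ref{lem:transfer} is Observation 21 of \citet{GFR16}.

\begin{lemma}\label{lem:cuts} Let $\preceq$ be an ensconcement and $U$ an upper set.
\begin{description}
\item[(a)] If $U\nvdash\alpha$, then $U\subseteq cut_\prec(\alpha)$. In particular, $A\cap T\subseteq cut_\prec(\alpha)$ if $\nvdash\alpha$.
\item[(b)] If $A\cap T\subseteq U$, then $U$ is relatively closed.
\item[(c)] If $\gamma\in A\setminus T$, then $cut_\prec(\gamma)=A_{\succ\gamma}$.
\end{description}
\end{lemma}

\pf{Proof.} (a) If $\gamma\in U$, then $A_{\succeq\gamma}\subseteq U$, so $A_{\succeq\gamma}\nvdash\alpha$. By ($\preceq$2), $A\cap T$ is an upper set.

(b) If $\gamma\in A\setminus U$, then $\nvdash\gamma$ and $U\subseteq A_{\succ\gamma}$. So $U\nvdash\gamma$ by ($\preceq$1).

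(c) By ($\preceq$1) and (a), $A_{\succ\gamma}\subseteq cut_\prec(\gamma)$. If $\delta\preceq\gamma$, then $\gamma\in A_{\succeq\delta}$, so $\delta\notin cut_\prec(\gamma)$.\qed

\begin{lemma}\label{lem:marked} Let $(\preceq,M)$ be a marked ensconcement, and write $-$ for $-_{\preceq,M}$.
\begin{description}
\item[(a)] Every $A-\alpha$ is an upper set that includes $A\cap T$. If $\nvdash\alpha$, then $A-\alpha\subseteq cut_\prec(\alpha)$.
\item[(b)] If $\gamma\in A\setminus T$, then $\gamma$ is not a witness and $A-\gamma=A_{\succ\gamma}$.
\item[(c)] If $[\delta]$ is a limit rank and $A-\beta=A_{\succeq\delta}$, then $\beta$ is a witness of $[\delta]$ and $[\delta]\notin M$.
\end{description}
\end{lemma}

\pf{Proof.} Part (a) follows from Definition \ref{def:marked}, ($\preceq$2) and Lemma \ref{lem:cuts}(a). If $[\delta]$ is a limit rank, then $A\setminus A_{\succeq\delta}$ is non-empty and has no maximal element. So $A_{\succeq\delta}$ is neither $A$ nor a set of the form $A_{\succ\gamma}$. Together with Lemma \ref{lem:cuts}(c), this gives (b). It also shows that in (c) the third clause of Definition \ref{def:marked} applies to $\beta$. Hence $cut_\prec(\beta)=A_{\succeq\delta}$, and $\beta$ is not a witness of a marked rank.\qed

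\begin{lemma}\label{lem:transfer}
The identities \eqref{eq:id} define mutually inverse bijections between the operators on $A$ that satisfy the six base postulates and the operators on $K$ that satisfy $(\div1)$, $(\div3)$, $(\div4)$, $(\div9)$ and base-reduction. Both bijections preserve linearity, upper bound and lower bound.
\end{lemma}

\pf{Proof.} Given $-$, put $K\div\alpha=Cn(A-\alpha)$. Inclusion and relative closure give $(K\div\alpha)\cap A=A-\alpha$, and hence base-reduction. Postulate $(\div1)$ is immediate, $(\div3)$ follows from vacuity and failure, $(\div4)$ from success, and $(\div9)$ from strong inclusion.

Given $\div$, put $A-\alpha=(K\div\alpha)\cap A$. By $(\div1)$ and base-reduction, $Cn(A-\alpha)=K\div\alpha$. Inclusion and relative closure are then immediate. Vacuity and failure follow from $(\div3)$, success from $(\div4)$, and strong inclusion from $(\div9)$.

For corresponding operators, $A-\alpha\subseteq A-\beta$ if and only if $K\div\alpha\subseteq K\div\beta$. This proves the last claim.\qed

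\subsection*{Proofs}

\pf{Proof of Observation \ref{obs:basic}.}
Base-reduction gives $K\div\alpha\subseteq Cn(A)$, which is $(\div2)$. So $K\div\alpha=K$ for tautologies $\alpha$, by $(\div3)$. It is therefore enough to check $(\div6)$ and linearity for non-tautological $\alpha$ and $\beta$.

If $Cn(\{\alpha\})=Cn(\{\beta\})$, then $\alpha\notin K\div\beta$ and $\beta\notin K\div\alpha$ by $(\div1)$ and $(\div4)$. Now $(\div9)$ gives $(\div6)$.

Suppose that $K\div\alpha$ and $K\div\beta$ are incomparable, and let $\chi$ be a conjunction of $\alpha$ and $\beta$. By $(\div9)$, $\alpha\in K\div\beta$ and $\beta\in K\div\alpha$. By $(\div1)$ and $(\div4)$, neither set contains $\chi$, so by $(\div9)$ both are included in $K\div\chi$. Then $\chi\in K\div\chi$ by $(\div1)$, contrary to $(\div4)$. The claim about the base postulates follows by Lemma \ref{lem:transfer}.\qed

\pf{Proof of Observation \ref{obs:smooth}.}
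Suppose that $\nvdash\alpha$ and $cut_\prec(\alpha)\vdash\alpha$. In the compact case let $X$ be a finite subset of $cut_\prec(\alpha)$ that implies $\alpha$. In the well-ranked case let $X=cut_\prec(\alpha)$. In both cases $X$ is non-empty and has a minimal element $\gamma$. Then $A_{\succeq\gamma}\vdash\alpha$, contrary to $\gamma\in cut_\prec(\alpha)$.\qed

\pf{Proof of Theorem \ref{thm:class}.}
By Lemma \ref{lem:transfer}, it suffices to treat operators on $A$.

\smallskip\noindent{\em From the construction to the postulates.}
Write $-$ for $-_{\preceq,M}$. Inclusion and failure hold by definition. If $A\nvdash\alpha$, then $cut_\prec(\alpha)=A$ and $\alpha$ is not a witness, so vacuity holds. Lemma \ref{lem:marked}(a) gives linearity. With smoothness it gives success, and with Lemma \ref{lem:cuts}(b) it gives relative closure.

For strong inclusion, let $A-\beta\nvdash\alpha$. Then $\nvdash\alpha$, and $A-\beta\subseteq cut_\prec(\alpha)$ by Lemma \ref{lem:cuts}(a). We are done unless $\alpha$ is a witness of some $[\gamma]\in M$. In that case $A-\beta\subseteq A_{\succeq\gamma}$, and the inclusion is strict by Lemma \ref{lem:marked}(c). As $A-\beta$ is an upper set, $A-\beta\subseteq A_{\succ\gamma}=A-\alpha$.

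\smallskip\noindent{\em From the postulates to the construction.}
Let $-$ satisfy the six base postulates and linearity. Following \citet{RP99} and \citet{GFR16}, define for $\delta,\gamma\in A$:
\begin{equation}\label{eq:order}
\delta\preceq\gamma\quad\text{if and only if}\quad\vdash\gamma\ \text{ or }\ \delta\notin A-\gamma.
\end{equation}
Relative closure and strong inclusion show that, for all $\delta\in A$ and all $\alpha$,
\begin{equation}\label{eq:key}
\text{if }\delta\notin A-\alpha,\text{ then }\nvdash\delta\text{ and }A-\alpha\subseteq A-\delta.
\end{equation}

{\bf Step 1: $\preceq$ is an ensconcement.} Let $\delta\preceq\gamma\preceq\varepsilon$. If $\vdash\varepsilon$, then $\delta\preceq\varepsilon$. Otherwise $\gamma\notin A-\varepsilon$, so $\nvdash\gamma$ and $A-\varepsilon\subseteq A-\gamma$ by \eqref{eq:key}. Then $\delta\notin A-\gamma$, and so $\delta\notin A-\varepsilon$. This proves transitivity.

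If neither $\delta\preceq\gamma$ nor $\gamma\preceq\delta$, then both sentences are non-tautological, $\delta\in A-\gamma$ and $\gamma\in A-\delta$. Linearity gives $\delta\in A-\delta$ or $\gamma\in A-\gamma$, contrary to success. So $\preceq$ is total, and by \eqref{eq:order} and inclusion,
\begin{equation}\label{eq:explicit}
A-\gamma=A_{\succ\gamma}\quad\text{for all }\gamma\in A\setminus T.
\end{equation}
Condition ($\preceq$1) follows from \eqref{eq:explicit} and success, ($\preceq$2) from \eqref{eq:explicit} and relative closure, and ($\preceq$3) from \eqref{eq:order}.

{\bf Step 2: if $\nvdash\alpha$, then $A-\alpha\subseteq cut_\prec(\alpha)$.} If $\delta\in A\setminus(A-\alpha)$, then $A-\alpha\subseteq A_{\succ\delta}$ by \eqref{eq:key} and \eqref{eq:explicit}. So $A-\alpha$ is an upper set. Now apply success and Lemma \ref{lem:cuts}(a).

Call $\alpha$ {\em exceptional} if $\nvdash\alpha$ and $A-\alpha\neq cut_\prec(\alpha)$.

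{\bf Step 3: an exceptional $\alpha$ is a witness of a limit rank $[\gamma]$, and $A-\alpha=A_{\succ\gamma}$.} Take any $\gamma\in cut_\prec(\alpha)\setminus(A-\alpha)$. By \eqref{eq:key} and \eqref{eq:explicit}, $\nvdash\gamma$ and $A-\alpha\subseteq A-\gamma=A_{\succ\gamma}$. Since $A_{\succ\gamma}\nvdash\alpha$, strong inclusion gives $A-\alpha=A_{\succ\gamma}$.

If some $\gamma'\prec\gamma$ were in $cut_\prec(\alpha)$, it would also lie outside $A-\alpha$. The same argument would give $A-\alpha=A_{\succ\gamma'}$, which is impossible because this set contains $\gamma$. Hence $cut_\prec(\alpha)=A_{\succeq\gamma}$.

As $A-\alpha\neq A$, vacuity gives $A\vdash\alpha$. Since $A_{\succeq\gamma}\nvdash\alpha$, there are elements strictly below $\gamma$, and they are not tautologies. If $\delta$ were maximal among them, then $A-\delta=A_{\succ\delta}=A_{\succeq\gamma}\nvdash\alpha$. Strong inclusion would give $\gamma\in A-\alpha$, which is false. So $[\gamma]$ is a limit rank.

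{\bf Step 4: the marking.} Let $\nvdash\alpha$. If $\alpha$ is not exceptional, then $cut_\prec(\alpha)\nvdash\alpha$ by success. If it is, then $cut_\prec(\alpha)=A_{\succeq\gamma}\nvdash\alpha$ by Step 3. So $\preceq$ is smooth.

Let $M$ be the set of critical ranks that have an exceptional witness. Let $[\gamma]\in M$, with exceptional witness $\alpha$, and let $\beta$ be any witness of $[\gamma]$. If $\beta$ were not exceptional, then $A-\beta=A_{\succeq\gamma}\nvdash\alpha$, and strong inclusion would give $\gamma\in A-\alpha=A_{\succ\gamma}$. So the exceptional sentences are exactly the witnesses of ranks in $M$. By Step 3 and failure, $-$ equals $-_{\preceq,M}$.

\smallskip\noindent{\em Uniqueness.}
Suppose that $-$ equals $-_{\preceq,M}$. By Lemma \ref{lem:marked}(b), ($\preceq$2) and ($\preceq$3), the relation $\preceq$ satisfies \eqref{eq:order}, so it is determined by $-$. A critical rank $[\gamma]$ with witness $\alpha$ belongs to $M$ if and only if $\gamma\notin A-\alpha$. So $M$ is determined too.

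\smallskip\noindent{\em The bounds.}
For $\gamma,\delta\in A\setminus T$, Lemma \ref{lem:marked}(b) shows that $\gamma\preceq\delta$ if and only if $A-\delta\subseteq A-\gamma$. Thus upper bound says that $\preceq$ is well-ranked on $A\setminus T$, and lower bound says that it is inversely well-ranked there. The tautologies of $A$, if any, form a single top rank, which affects neither property.\footnote{Nothing changes if $X$ is allowed to range over subsets of $K\setminus T$ in the bound postulates. All outcomes are upper sets or their closures. A non-empty family of upper sets has a greatest member if $\preceq$ is well-ranked, and a least member if $\preceq$ is inversely well-ranked.}\qed

\pf{Proof of Observation \ref{obs:W}.}
(a) The case $\vdash\alpha$ is immediate. If $\alpha\notin K$, then $\alpha<_\preceq\beta$ for all $\beta\in K$. Now let $\alpha\in K\setminus T$ and $\beta\in K$. Since cuts are comparable, $\alpha<_\preceq\beta$ holds if and only if there is $\gamma\in cut_\preceq(\alpha)\setminus cut_\preceq(\beta)$. This means that $A_{\succ\gamma}\nvdash\alpha$ and $A_{\succ\gamma}\vdash\beta$, which proves \eqref{eq:W}.

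(b) By (a) we may assume $\alpha\in K\setminus T$, so that $A\neq\emptyset$. Each set in the union \eqref{eq:W} includes $T$, so the equality holds as soon as one such set exists. A maximal $\gamma\in A$ supplies one, because $A_{\succ\gamma}=\emptyset$. If $\preceq$ is bounded, there is such a $\gamma$.

(c) Let $\nvdash\alpha$ and $cut_\prec(\alpha)\vdash\alpha$, so that $\alpha\in K\setminus T$. As in the proof of Observation \ref{obs:smooth}, $cut_\prec(\alpha)$ has no minimal element. So each of its members lies in $A_{\succ\gamma}$ for some $\gamma\in cut_\prec(\alpha)$, and $A_{\succ\gamma}\nvdash\alpha$ for such $\gamma$. By \eqref{eq:W}, $K\div_\preceq\alpha$ includes $cut_\prec(\alpha)$ but does not contain $\alpha$. Hence it is not closed.\qed

\medskip
The remaining proofs use the following consequence of the results proved so far.

\begin{lemma}\label{lem:sep}
Let $(\preceq,M)$ be a marked ensconcement, write $\div$ for $\div_{\preceq,M}$, and let $\alpha\in K\setminus T$. Then
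\[K\div_\preceq\alpha\;=\;T\cup\bigcup\{K\div\gamma:\gamma\in A,\ \alpha\notin K\div\gamma\}\;\subseteq\;K\div\alpha.\]
The inclusion is strict if and only if $\alpha$ is a witness of a rank in $\Crit(\preceq)\setminus M$.
\end{lemma}

\pf{Proof.} For $\gamma\in A\setminus T$ we have $K\div\gamma=Cn(A_{\succ\gamma})$ by Lemma \ref{lem:marked}(b). A tautology $\gamma\in A$ contributes only $T$ to \eqref{eq:W}, and it contributes nothing to the union above. This proves the equality. The inclusion follows from $(\div1)$ and $(\div9)$, which hold by Theorem \ref{thm:class}.

Let $\alpha$ be a witness of $[\delta]\notin M$. Then $\delta\in K\div\alpha$. If $A_{\succ\gamma}\vdash\delta$, then $\gamma\prec\delta$ by ($\preceq$1). As $[\delta]$ is a limit rank, there is $\gamma'$ with $\gamma\prec\gamma'\prec\delta$. Then $A_{\succeq\gamma'}\vdash\alpha$, and so $A_{\succ\gamma}\vdash\alpha$. By \eqref{eq:W}, $\delta\notin K\div_\preceq\alpha$, so the inclusion is strict.

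Now suppose that $\alpha$ is not a witness of an unmarked rank. Put $U=A-_{\preceq,M}\alpha$, so that $U\nvdash\alpha$, and let $\beta\in Cn(U)\setminus T$. By smoothness $U\not\subseteq cut_\prec(\beta)$. So $A_{\succeq\delta}\vdash\beta$ for some $\delta\in U$, and $\nvdash\delta$ by ($\preceq$2). It suffices to find $\gamma\prec\delta$ with $A_{\succ\gamma}\subseteq U$, for then $A_{\succ\gamma}$ implies $\beta$ but not $\alpha$, and $\beta\in K\div_\preceq\alpha$ by \eqref{eq:W}.

If $U$ has a member strictly below $\delta$, take it as $\gamma$. Otherwise $U=A_{\succeq\delta}$, and $U\neq A$ because $A\vdash\alpha$. By Lemma \ref{lem:marked}(c) and our supposition, $[\delta]$ is not a limit rank. So $A\setminus U$ has a maximal element $\gamma$, and $A_{\succ\gamma}=U$.\qed

\pf{Proof of Theorem \ref{thm:inter}.}
The operators $\div_\preceq$ and $\div_{\preceq,\Crit(\preceq)}$ both return $K$ outside $K\setminus T$. On $K\setminus T$ they agree by Lemma \ref{lem:sep}. If $\alpha$ is not a witness, then $A-\alpha=A-_{\preceq,\Crit(\preceq)}\alpha$, so \eqref{eq:id} holds at $\alpha$ by Theorem \ref{thm:class}. If $\alpha$ is a witness of $[\gamma]$, the displayed values follow from the definitions. Then $\gamma\in A-\alpha$, while $\gamma\notin K\div_\preceq\alpha$ by ($\preceq$1). So both identities fail.\qed

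\pf{Proof of Theorem \ref{thm:main}.}
For an operator $\div_{\preceq,M}$, base-separation says exactly that the inclusion in Lemma \ref{lem:sep} is an equality for every $\alpha\in K\setminus T$. Since every critical rank has a witness, that lemma gives:
\begin{equation}\label{eq:full}
\div_{\preceq,M}\text{ satisfies base-separation if and only if }M=\Crit(\preceq).
\end{equation}

(b) $\Rightarrow$ (a). By Theorem \ref{thm:inter}, $\div$ equals $\div_{\preceq,\Crit(\preceq)}$. It is a base-reducible withdrawal by Theorem \ref{thm:class}, and it satisfies base-separation by \eqref{eq:full}.

(a) $\Rightarrow$ (b). We first derive $(\div4)$. Suppose that $\nvdash\alpha$ and $\alpha\in K\div\alpha$. Base-reduction gives $\alpha\in K$. Base-separation with $\beta=\alpha$ then gives $\gamma$ such that $\alpha\in K\div\gamma$ and $\alpha\notin K\div\gamma$, a contradiction. So $\div$ is a base-reducible withdrawal, and it equals some $\div_{\preceq,M}$ by Theorem \ref{thm:class}. By \eqref{eq:full}, $M=\Crit(\preceq)$. By Theorem \ref{thm:inter}, $\div$ equals $\div_\preceq$.

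The derivation of $(\div4)$ did not use linearity. Hence Observation \ref{obs:basic} shows that linearity is redundant in logics with conjunction, and it also gives $(\div2)$ and $(\div6)$. Smoothness is automatic in compact logics by Observation \ref{obs:smooth}. Uniqueness and the claims about the bounds follow from Theorem \ref{thm:class}.\qed

\pf{Proof of Observation \ref{obs:indep}.}
Each operator below violates the postulate named and satisfies the other four. Unless stated otherwise, $K\div\alpha=K$ for $\alpha\notin K\setminus T$.

$(\div1)$: Let $A=\{p\}$ and $K\div\alpha=\emptyset$ for $\alpha\in K\setminus T$. Base-separation holds vacuously.

$(\div3)$: Let $A=\{p\}$ and $K\div\alpha=T$ for every $\alpha\in\mathcal L$. Again base-separation holds vacuously.

$(\div9)$: Let $A=\{p,q\}$, $K\div p=Cn(\{q\})$, $K\div q=Cn(\{p\})$, and $K\div\alpha=T$ for every other $\alpha\in K\setminus T$. Base-separation holds with $\gamma=\alpha$. But $p\wedge q\notin K\div p$ and $K\div p\not\subseteq K\div(p\wedge q)$.

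Base-reduction: Let $A=\{p\wedge q\}$. For $\nvdash\alpha$, let $K\div\alpha$ be the largest of $T$, $Cn(\{p\})$ and $K$ that omits $\alpha$. Base-separation holds with $\gamma=p\wedge q$. But $K\div q$ contains $p$ and is disjoint from $A$.

Base-separation: Take $\div_{\preceq,\emptyset}$ in Example \ref{ex}, and apply Theorem \ref{thm:class} and \eqref{eq:full}.\qed

\pf{Proof of Corollary \ref{cor:literal}.}
Let $\preceq$ be an ensconcement, $\alpha\in K\setminus T$ and $\gamma\in A$. By Theorem \ref{thm:inter} and Lemma \ref{lem:marked}(b), $A_{\succ\gamma}\nvdash\alpha$ holds if and only if $\vdash\gamma$ or $\alpha\notin K\div_\preceq\gamma$. So cofinality for $\div_\preceq$ says that the union \eqref{eq:W} is never taken over an empty family. Since $T\neq\emptyset$, this holds if and only if $\div_\preceq$ equals $R_\preceq$.

If $\div$ equals $R_\preceq$ and satisfies $(\div1)$, then its outcomes include $T$, so it equals $\div_\preceq$. It therefore satisfies cofinality and the postulates of Theorem \ref{thm:main}. Conversely, if $\div$ satisfies the listed postulates, then it equals some $\div_\preceq$ by Theorem \ref{thm:main}, and it equals $R_\preceq$ by cofinality.\qed

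\pf{Proof of Theorem \ref{thm:enlarge}.}
Write $\div$ for $\div_{\preceq,M}$. We have $Cn(B)=K$, and base-reduction for $A$ implies base-reduction for $B$. By Theorem \ref{thm:main}, it suffices to determine when base-separation holds for $B$.

Suppose that $B$ contains the stated witnesses. Let $\alpha\in K\setminus T$ and $\beta\in(K\div\alpha)\setminus T$. If $\alpha$ is not a witness of an unmarked rank, Lemma \ref{lem:sep} provides a suitable $\gamma\in A$. Otherwise let $\gamma\in B$ be a witness of the same rank. Then $K\div\gamma=K\div\alpha$, and this set contains $\beta$ but not $\alpha$.

Conversely, suppose that base-separation holds for $B$, and let $\alpha$ be a witness of $[\delta]\notin M$. Since $\delta\in K\div\alpha$, there is $\gamma\in B$ with $\delta\in K\div\gamma$ and $\alpha\notin K\div\gamma$. The upper set $A-_{\preceq,M}\gamma=(K\div\gamma)\cap A$ contains $\delta$. By Lemma \ref{lem:cuts}(a) it is included in $cut_\prec(\alpha)=A_{\succeq\delta}$, so it equals $A_{\succeq\delta}$. By Lemma \ref{lem:marked}(c), $\gamma$ is a witness of $[\delta]$.

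The count follows because no witness lies in $A$ and different ranks have no witness in common.\qed

\pf{Proof of Theorem \ref{thm:types}.}
Take the propositional language with atoms $p_i$ for $i\in I$ and $q_c$ for $c\in C$. Let
\[\Gamma=\{p_i\rightarrow q_c:i\in I,\ c\in C,\ i<c\},\]
and let $Cn(X)$ be the set of classical consequences of $X\cup\Gamma$. This logic belongs to the standard setting. Let $A=\{p_i:i\in I\}$, ordered as $I$. The valuation that falsifies only $p_i$ satisfies $\Gamma$. So $A$ is irredundant and contains no tautology, and the ordering is an ensconcement.

Let $c\in C$. Then $A_{\succeq p_j}\vdash q_c$ for all $j<c$. The valuation that makes true exactly the $p_k$ with $k\geq c$ and the $q_d$ with $d>c$ satisfies $\Gamma\cup A_{\succeq p_c}$ and falsifies $q_c$. So $q_c$ is a witness of $[p_c]$.

Let $i\notin C$ be a limit point, and suppose that $A_{\succeq p_j}\vdash\alpha$ for all $j<i$. Choose $j<i$ greater than every index $k<i$ of an atom occurring in $\alpha$. Let $v$ satisfy $\Gamma\cup A_{\succeq p_i}$. Obtain $v'$ from $v$ by making true all atoms whose index $k$ satisfies $j\leq k<i$. Then $v'$ satisfies every $p_k$ with $k\geq j$. It also satisfies every $q_c$ with $c\geq j$: the case $c=i$ does not occur, and for $c>i$ the valuation $v$ satisfies $p_i$ and $p_i\rightarrow q_c$.

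It follows that $v'$ satisfies each $p_k\rightarrow q_c$ in $\Gamma$. For $k\geq j$ the consequent is true. For $k<j$ the antecedent is unchanged, and no atom has been made false. So $v'$ satisfies $\Gamma\cup A_{\succeq p_j}$, and hence $\alpha$. As $v$ and $v'$ agree on the atoms of $\alpha$, $v$ satisfies $\alpha$ too. Thus $A_{\succeq p_i}\vdash\alpha$, and $[p_i]$ has no witness.

For the last claim, if $I$ has no limit point then there is no critical rank. Otherwise the construction with $C\neq\emptyset$ produces one. Now apply Theorem \ref{thm:inter}.\qed

\pf{Proof of Theorem \ref{thm:bases}.}
All ensconcements are smooth by Observation \ref{obs:smooth}. By Theorems \ref{thm:class} and \ref{thm:inter}, each of (a) and (b) is equivalent to:
\begin{center}
$(*)$\quad No ensconcement on $A$ has a critical rank.
\end{center}

(c) $\Rightarrow(*)$. Suppose that $\alpha$ is a witness of $[\gamma]$. By Lemma \ref{lem:cuts}(b), the sets $A_{\succeq\delta}$ with $\delta\prec\gamma$ form a non-empty chain of relatively closed sets. Each of them implies $\alpha$. Since $[\gamma]$ is a limit rank, their intersection is $A_{\succeq\gamma}$. This set contains the non-tautology $\gamma$ and does not imply $\alpha$, so (c) fails.

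$(*)\Rightarrow$ (c). Suppose that $\mathcal C$ violates (c), and put $Y=\bigcap\mathcal C$. Some $\alpha$ follows from each member of $\mathcal C$ but not from $Y$. The family $\mathcal D=\mathcal C\cup\{Y,A\cap T\}$ is a chain of relatively closed sets with least member $A\cap T$. Let $\delta\preceq\varepsilon$ mean that every member of $\mathcal D$ containing $\delta$ contains $\varepsilon$. This is a total preorder on $A$ that satisfies ($\preceq$2) and ($\preceq$3). For $\delta\in A\setminus T$, the set $A_{\succ\delta}$ is the union of the non-empty chain $\{B\in\mathcal D:\delta\notin B\}$. No member of this chain implies $\delta$, so compactness gives ($\preceq$1).

Take $\gamma\in Y\setminus T$. Then $A_{\succeq\gamma}=Y$, and $Y\neq A$ because $A\vdash\alpha$. For each $\delta\in A\setminus Y$, some $B\in\mathcal C$ omits $\delta$. Then $B\subseteq A_{\succ\delta}$, so $A_{\succ\delta}\vdash\alpha$. Hence $\delta\notin cut_\prec(\alpha)$. Also $A_{\succ\delta}\not\subseteq Y$, so $\delta$ is not maximal in $A\setminus Y$. Therefore $[\gamma]$ is a limit rank with witness $\alpha$, and $(*)$ fails.

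\smallskip
For the rest of the proof, note that by compactness kernels are finite and every subset of $A$ that implies $\alpha$ includes a kernel of $\alpha$.

(d) $\Rightarrow(*)$. Suppose that $\alpha$ is a witness of $[\gamma]$. Then $\{\gamma\}\nvdash\alpha$, so $\alpha$ has finitely many kernels by (d). As $A_{\succeq\gamma}\nvdash\alpha$, we can choose in each kernel a member strictly below $\gamma$. Since $[\gamma]$ is a limit rank, some $\delta\prec\gamma$ lies strictly above all the chosen members. Then $A_{\succeq\delta}$ implies $\alpha$ but includes no kernel of $\alpha$, a contradiction.

(c) $\Rightarrow$ (d), for irredundant $A$. Such a base contains no tautology, and all its subsets are relatively closed. Suppose that $\alpha$ has pairwise distinct kernels $X_0,X_1,\dots$ and that $\{\gamma\}\nvdash\alpha$ for some $\gamma\in A$. The union of the $X_n$ is countable. By a diagonal argument we may pass to a subsequence in which each sentence belongs either to finitely many $X_n$ or to all but finitely many. Let $Y$ be the set of sentences of the second kind.

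If $Y$ implied $\alpha$, it would include a kernel $X$. Being finite, $X$ would be included in $X_n$ for all large $n$, and by minimality it would equal all these $X_n$. This is impossible, so $Y\nvdash\alpha$. Put $Z=Y$ if $Y\neq\emptyset$, and $Z=\{\gamma\}$ otherwise. The sets $Z\cup\bigcup_{m\geq n}X_m$, for $n\in\mathbb N$, form a chain, and each implies $\alpha$. Their intersection is $Z$, which is non-empty and does not imply $\alpha$. So (c) fails.\qed

\end{document}
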